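# A Short Derivation of the Stochastic Complexity of Variational Bayesian Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

***Abstract*— Hosino, Watanabe and Watanabe gave a formula for the coefficient of $\log n$ in the variational stochastic complexity of a hidden Markov model with redundant states. We give a short elementary proof, which also shows that the remainder is bounded. The published statement needs two repairs. The true model must be minimal, which holds for almost every true parameter unless the sequences are short. In addition, the coefficient can be different when the emission hyperparameter is below $1/2$ and the transition hyperparameter is above $1/2$. We determine it in that case too.**

## I. Introduction

A hidden Markov model (HMM) with more states than necessary is non-identifiable, so the Laplace approximation does not give its stochastic complexity. Algebraic geometry provides a general theory for such models [2] and an upper bound for HMMs [3].

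In applications the posterior is often replaced by its variational Bayesian approximation [4], [5]. The resulting stochastic complexity has been analyzed for mixtures in [6], [7], [8]. For HMMs its leading term is the subject of Theorem 1 of Hosino, Watanabe and Watanabe [1]; see also the monograph [9]. Their argument expands digamma functions and appeals to the boundedness of a singular likelihood ratio statistic. It then assigns a power of $n$ to each expected count, and minimizes over these powers under a simplifying assumption.

We avoid all of these steps. After the parameter is integrated out, one Lipschitz estimate reduces the problem to the expected counts of a Markov chain. The lower bound is then a linear inequality.

As printed, the theorem of [1] is false, and Section V gives counterexamples. We prove its formula, with an $O(1)$ remainder, for a minimal true model when the emission hyperparameter is at least $1/2$ or the transition hyperparameter is at most $1/2$ (Theorem 1). For long enough sequences, the proof applies to every true distribution for which that conclusion holds. Two complements follow, neither of which is used in the proof. Theorem 2 gives the correct coefficient for all other hyperparameters, and Theorem 3 shows that almost every true model is minimal.

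## II. HMMs and Non-Identifiability

### A. Discrete HMMs

Fix a length $T\ge3$, an alphabet size $M\ge2$ and a number of states $K$. An output sequence is $x\in\{1,\dots,M\}^T$, and a state sequence is $y\in\{1,\dots,K\}^T$ with $y_1=1$. The parameter $\theta$ consists of a transition matrix $(a_{ij})$ and an emission matrix $(b_{im})$, whose rows are probability vectors. The model is

$$P_\theta(x,y)=\prod_{t<T}a_{y_ty_{t+1}}\prod_{t\le T}b_{y_tx_t},\qquad p_\theta(x)=\sum_yP_\theta(x,y).\tag{1}$$

Each state carries $D=K+M-2$ free parameters.

### B. Non-identifiability of HMMs

Let the true distribution $p_0$ be an HMM with $K_0\le K$ states. We call $\theta$ a *realization* if $p_\theta=p_0$. Two operations add states without changing the output distribution.

*Padding* adds states that are never entered.

*Splitting* writes the emission row of a state $j$ as $sb'+(1-s)b''$ with $0<s<1$, and replaces $j$ by two states with emission rows $b'$ and $b''$. Both inherit the outgoing transitions of $j$, and every transition into $j$ is divided in the ratio $s:1-s$. The case $b'=b''$ is called *cloning*. It is the only case allowed for the initial state.

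A state of a realization is *active* if it has positive probability at some time $t\le T-2$. We write $L$ for the number of active states, and $z_A$ and $z_B$ for the numbers of zeros in their transition and emission rows.

## III. Bayesian Learning and Variational Approximation

### A. Bayesian Learning

Let $X^n=(X^{(1)},\dots,X^{(n)})$ be independent sequences drawn from $p_0$, with empirical distribution $\hat p$. The entropies of $p_0$ and $\hat p$ are $S$ and $\hat S$. For a prior $\varphi$, the stochastic complexity is $-\log\int\prod_lp_\theta(X^{(l)})\varphi(\theta)d\theta$.

We write $\langle\cdot\rangle_r$ for expectation under $r$, and $\langle\cdot\rangle$ for expectation over the sample. The norm $\|\cdot\|$ is Euclidean, and $u^+=\max(u,0)$. We use the standard bounds on Kullback information

$$\max\Big\{\tfrac12\|p-p'\|^2,\ \|\sqrt p-\sqrt{p'}\|^2\Big\}\le \mathrm{KL}(p\|p')\le\sum\frac{(p-p')^2}{p'}.\tag{2}$$

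### B. Variational Bayesian Learning

The variational stochastic complexity is the global minimum

$$\overline F(X^n)=\min_{q,r}\Big\langle\log\frac{q(Y^n)\,r(\theta)}{\varphi(\theta)\prod_lP_\theta(X^{(l)},Y^{(l)})}\Big\rangle_{q\,r}$$

over distributions $q$ of the state sequences and $r$ of the parameter.

For fixed $r$, the best $q$ is proportional to $\prod_l\exp\langle\log P_\theta(X^{(l)},Y^{(l)})\rangle_r$. We may therefore take $q=\prod_lq(Y^{(l)}|X^{(l)})$. With $Q(x,y)=\hat p(x)q(y|x)$, the functional becomes

$$n\hat S+n\langle \mathrm{KL}(Q\|P_\theta)\rangle_r+\mathrm{KL}(r\|\varphi).$$

For fixed $Q$, the best $r$ is proportional to $e^{-n\mathrm{KL}(Q\|P_\theta)}\varphi$. Hence

$$\overline F(X^n)=n\hat S+\min_Q\Big\{-\log\int e^{-n\mathrm{KL}(Q\|P_\theta)}\varphi(\theta)d\theta\Big\},\tag{3}$$

where $Q$ ranges over the distributions of $(x,y)$ with $x$-marginal $\hat p$.

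## IV. Main Results

Put $\overline F(n)=\langle\overline F(X^n)\rangle-nS$. The conditions of [1] are as follows.

(A1) $p_0$ has the form (1), with $K_0$ states and parameter $\theta^*=(a^*_{ij},b^*_{im})$.

(A2) Every entry of $\theta^*$ is positive.

(A3) $K\ge K_0$.

(A4) Under $\varphi$ the rows are independent and symmetric Dirichlet, with hyperparameter $\phi_0>0$ for transitions and $\xi_0>0$ for emissions.

Under these conditions $p_0$ does not even determine $K_0$, so a minimality condition is needed. Let $d_0=K_0(K_0+M-2)$ be the number of free entries of $\theta^*$.

(A0) The active part of every realization has at least as many states, free parameters and positive emission probabilities as $\theta^*$:

$$\text{(a) } L\ge K_0,\qquad\text{(b) } LD-z_A-z_B\ge d_0,\qquad\text{(c) } LM-z_B\ge K_0M.$$

By Theorem 3, (A0) holds for almost every $\theta^*$ when $T\ge2K_0+2$.

**Theorem 1.** Assume (A0)–(A4), and let $\xi_0\ge\frac12$ or $\phi_0\le\frac12$. Then $\overline F(n)=\overline\lambda\log n+O(1)$, where

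$$\overline\lambda=\begin{cases}\lambda_1:=\dfrac{K_0(K_0-1)+K_0(M-1)}2+K_0(K-K_0)\phi_0&\text{if }\phi_0\le\dfrac{K_0+K+M-2}{2K_0},\\[3mm]\lambda_2:=\dfrac{K(K-1)+K(M-1)}2&\text{otherwise.}\end{cases}\tag{4}$$

If $\phi_0,\xi_0\ge\frac12$, only part (a) of (A0) is needed.

(Proof of Theorem 1).

Put $\beta=\phi_0-\frac12$. Then

$$\lambda_1=\tfrac{K_0D}2+(K-K_0)\beta K_0,\qquad\lambda_2=\tfrac{K_0D}2+(K-K_0)\tfrac D2,\qquad\overline\lambda=\min(\lambda_1,\lambda_2).$$

*Step 1: the integral.* Let $\ell(u)=\log(1+u)$. For fixed $c>0$, Stirling's formula and continuity give

$$\log\Gamma(u+c)=u\log u-u+(c-\tfrac12)\ell(u)+O(1)\quad\text{uniformly in }u\ge0.$$

Let $u_1,\dots,u_k\ge0$ have sum $N$, and consider the function $\prod_ew_e^{u_e}$ on the simplex. Its maximum is $\prod_e(u_e/N)^{u_e}$. Its mean under the symmetric Dirichlet distribution with hyperparameter $\alpha$ is a constant times $\prod_e\Gamma(u_e+\alpha)/\Gamma(N+k\alpha)$. So $\log(\text{maximum}/\text{mean})=\rho_\alpha(u)+O(1)$, where

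$$\rho_\alpha(u)=\tfrac{k-1}2\,\ell(N)+(\alpha-\tfrac12)\sum_e\{\ell(N)-\ell(u_e)\}\tag{5}$$

or, equivalently,

$$\rho_\alpha(u)=(k-1)\alpha\,\ell(N)+(\tfrac12-\alpha)\Big\{\sum_e\ell(u_e)-\ell(N)\Big\}.\tag{6}$$

All the braces are nonnegative, because $\ell$ is increasing and subadditive. In particular $\rho_\alpha\ge0$.

The expected counts of $Q$ are

$$n_{ij}=n\sum_{t<T}Q(y_t=i,\,y_{t+1}=j),\qquad n'_{im}=n\sum_{t\le T}Q(y_t=i,\,x_t=m).$$

Their row sums satisfy $n_i\le n'_i\le nT$. Define the total cost of the rows by

$$R(Q)=\sum_i\rho_{\phi_0}(n_{i1},\dots,n_{iK})+\sum_i\rho_{\xi_0}(n'_{i1},\dots,n'_{iM}).$$

As a function of $\theta$, $e^{-n\mathrm{KL}(Q\|P_\theta)}$ is proportional to $\prod a_{ij}^{n_{ij}}\prod b_{im}^{n'_{im}}$. Thus (3) becomes, uniformly in the sample,

$$\overline F(X^n)=n\hat S+\min_{Q,\theta}\{n\mathrm{KL}(Q\|P_\theta)+R(Q)\}+O(1).\tag{7}$$

*Step 2: removing $Q$ and the sample.* Abbreviate $R(P_\theta)$ to $R(\theta)$. Every count and every row sum has the form $n\sum g(x,y)Q(x,y)$ with $0\le g\le T$. By the triangle inequality, its square root changes by at most $\sqrt{nT}\,\|\sqrt Q-\sqrt{P_\theta}\|$ when $Q$ is replaced by $P_\theta$. Since $s\mapsto\ell(s^2)$ is 1-Lipschitz, (2) gives a constant $C$ with

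$$|R(Q)-R(\theta)|\le C\sqrt{n\mathrm{KL}(Q\|P_\theta)}\le\tfrac n2\mathrm{KL}(Q\|P_\theta)+\tfrac12C^2.\tag{8}$$

By the chain rule, $\min_Q\mathrm{KL}(Q\|P_\theta)=\mathrm{KL}(\hat p\|p_\theta)$. Up to an additive constant, the minimum in (7) therefore lies between

$$\min_\theta\{\tfrac n2\mathrm{KL}(\hat p\|p_\theta)+R(\theta)\}\quad\text{and}\quad\min_\theta\{\tfrac{3n}2\mathrm{KL}(\hat p\|p_\theta)+R(\theta)\}.$$

Now average over the sample, using $\langle n\|\hat p-p_0\|^2\rangle\le1$. Since $p_0>0$, (2) gives $\langle n\mathrm{KL}(\hat p\|p)\rangle=O(1)$ for any nonrandom $p=p_0+O(n^{-1/2})$. In particular $nS-\langle n\hat S\rangle=\langle n\mathrm{KL}(\hat p\|p_0)\rangle=O(1)$. Also by (2), $\mathrm{KL}(\hat p\|p_\theta)\ge\frac14\|p_\theta-p_0\|^2-\frac12\|\hat p-p_0\|^2$. We obtain

$$\overline F(n)\le R(\theta_n)+O(1)\quad\text{whenever }p_{\theta_n}=p_0+O(n^{-1/2}),\tag{9}$$

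$$\overline F(n)\ge\min_\theta\big\{\tfrac n8\|p_\theta-p_0\|^2+R(\theta)\big\}-O(1).\tag{10}$$

From here on the counts are those of $P_\theta$, so $n_{ij}=n_ia_{ij}$ and $n'_{im}=n'_ib_{im}$.

*Step 3: upper bound.* Fix a realization in which every state that can be visited can be visited before time $T$. Each count is zero or a fixed positive multiple of $n$. With $L,z_A,z_B$ counted over all visited states, (5) and (9) give

$$\overline F(n)\le\big\{\tfrac{LD}2+(\phi_0-\tfrac12)z_A+(\xi_0-\tfrac12)z_B\big\}\log n+O(1).\tag{11}$$

Padding $\theta^*$ gives $(L,z_A,z_B)=(K_0,K_0(K-K_0),0)$ and the coefficient $\lambda_1$. Repeated cloning gives $(K,0,0)$ and the coefficient $\lambda_2$.

*Step 4: lower bound.* Suppose that $\overline F(n)-\overline\lambda\log n\to-\infty$ along a subsequence, and let $\theta_n$ attain the minimum in (10). As $R\ge0$, we have $p_{\theta_n}\to p_0$. By compactness we may assume that $\theta_n$ converges to a realization, to which $L,z_A,z_B$ and the word "active" now refer. For a contradiction it suffices to show $R(\theta_n)\ge\overline\lambda\log n-O(1)$.

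In a row of an active state, the row sum is of exact order $n$, and so is each count whose probability has a positive limit. If $z$ entries of the row tend to zero, (5) shows that the row costs at least

$$\big\{\tfrac{k-1}2-(\tfrac12-\alpha)^+z\big\}\log n-O(1).\tag{12}$$

*Case $\phi_0\le\frac12$.* Discard the inactive rows and sum (12), using $(\frac12-\xi_0)^+\le\frac12$. The coefficient of $\log n$ is at least

$$\begin{aligned}\tfrac{LD}2-(\tfrac12-\phi_0)z_A-\tfrac12z_B&=(\tfrac12-\phi_0)(LD-z_A-z_B)+\phi_0(LD-z_B)\\&\ge(\tfrac12-\phi_0)d_0+\phi_0K_0D=\lambda_1.\end{aligned}$$

Here we used (b), and $z_B\le(L-K_0)M\le(L-K_0)D$ from (c). The last inequality holds because $L>K_0$ forces $K\ge2$.

*Case $\phi_0,\xi_0\ge\frac12$.* An active state $i$ has probability at least some $c>0$ at some time $t\le T-2$. Any state $j$ then has probability at least $ca_{ij}$ at time $t+1<T$. Hence $n_j\ge cna_{ij}\ge cn_{ij}/T$, so $\ell(n_{ij})\le\ell(n_j)+O(1)$. For any set $I$ of active states, (5) and $\beta\ge0$ now show that the transition rows cost at least

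$$\tfrac{K-1}2\sum_j\ell(n_j)+\beta|I|\sum_{j\notin I}\{\log n-\ell(n_j)\}-O(1).\tag{13}$$

The emission rows cost at least $\frac{M-1}2\sum_j\ell(n_j)$. By (a) we can take $|I|=K_0$, which gives

$$R(\theta_n)\ge\tfrac{K_0D}2\log n+\sum_{j\notin I}\Big[\tfrac D2\,\ell(n_j)+\beta K_0\{\log n-\ell(n_j)\}\Big]-O(1).$$

Since $0\le\ell(n_j)\le\log n+O(1)$, each of the $K-K_0$ brackets is at least $\min(\frac D2,\beta K_0)\log n-O(1)$. The total coefficient is $\min(\lambda_1,\lambda_2)$.

(End of proof of Theorem 1).

For the remaining hyperparameters, a redundant state can lower its cost by emitting only some of the symbols.

**Theorem 2.** Assume (A0)–(A4), and let $\xi_0<\frac12<\phi_0$. Put $\gamma=\frac12-\xi_0$ and

$$z(L)=\min\{(L-K_0)M,\ (L-1)(M-1)\},$$

$$\lambda_3=\lambda_2-\gamma z(K),\qquad\lambda_4=\lambda_3+\gamma(M-K+1)^+.$$

Then $\overline F(n)=\overline\lambda\log n+O(1)$, where now

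$$\overline\lambda=\begin{cases}\min\{\lambda_1,\lambda_3\}&\text{if }K_0\ge2,\\ \min\{\lambda_1,\ \frac12(\lambda_1+\lambda_3),\ \lambda_4\}&\text{if }K_0=1.\end{cases}$$

(Proof of Theorem 2).

Steps 1–3 hold for all hyperparameters and give the upper bound $\lambda_1$. For the lower bounds we take $\theta_n$ as in Step 4. Put $\sigma=\frac{K-1}2+\xi_0(M-1)=\frac D2-\gamma(M-1)$.

*A lower bound for every $K_0$.* In the limiting realization, state 1 has the positive emission row of the true state 1, and every other row has a positive entry. With (c), this gives $z_B\le z(L)$. Apply (13) with $I$ the set of all active states, (12) to the active emission rows, and (6) to the other emission rows. As before, the coefficient of $\log n$ is at least

$$\tfrac{LD}2-\gamma z(L)+(K-L)\min(\sigma,\beta L).$$

The increments of $z$ lie in $[M-1,M]$. So this is at least $\min\{f(K),f(L)\}$, where

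$$f(L)=\tfrac{LD}2+\beta L(K-L)-\gamma z(L),\qquad f(K_0)=\lambda_1,\quad f(K)=\lambda_3.$$

The minimum of $f$ on $\{K_0,\dots,K\}$ is at an endpoint. This is trivial for $K\le2$. If $\beta\ge\frac14$, the second differences of $f$ are at most $\gamma-2\beta<0$. If $\beta<\frac14$ and $K\ge3$, its increments are at least $\frac D2-\frac{K-1}4-\frac M2=\frac{K-3}4\ge0$. Hence $\min(\lambda_1,\lambda_3)$ is a lower bound.

*Case $K_0\ge2$.* Starting from $\theta^*$, split non-initial states until there are $K$ states. Use rows $b',b''$ with disjoint supports as long as this is possible, and clone afterwards. All transitions remain positive, and $\max\{K_0M,M+K-1\}$ emission probabilities are positive. Thus $z_B=z(K)$, and (11) gives the upper bound $\lambda_3$.

*Case $K_0=1$.* Here $\lambda_1=\frac D2+(K-1)\beta$ and $\lambda_3=\frac D2+(K-1)\sigma$. If $\lambda_1\le\lambda_3$ we are done, so let $K\ge2$ and $\sigma<\beta$.

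Cloning state 1 and then splitting as above leaves $\max\{2M,M+K-1\}$ positive emission probabilities, so (11) gives the upper bound $\lambda_4$. Alternatively, give state 1 the true emission row and put $a_{1j}=n^{-1/2}$ for $j>1$. Let every other state have uniform transitions and emit a single symbol. Then (9) gives the upper bound $\frac12(\lambda_1+\lambda_3)$.

For the lower bound, define from $\theta_n$

$$\delta=\|p_{\theta_n}-p_0\|,\quad\eta=\max_{j>1}a_{1j},\quad h=\ell(n\eta),\quad W=\sum_{j>1}\Big\{\sum_m\ell(n'_{jm})-\ell(n'_j)\Big\}.$$

We have $n_{1j}\le nTa_{1j}$ and $n'_j\ge n_j\ge na_{1j}$. So (5), (6) and $\sigma<\beta$ give

$$\begin{aligned}R(\theta_n)&\ge\tfrac D2\log n+\sum_{j>1}\{\beta\log n-(\beta-\sigma)\ell(na_{1j})\}+\gamma W-O(1)\\&\ge\lambda_1(\log n-h)+\lambda_3h+\gamma W-O(1).\end{aligned}$$

Along a further subsequence, either $\eta=O(\delta)$, or $\eta>0$ and $\delta=o(\eta)$.

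In the first case $h\le\frac12\log n+\ell(\sqrt n\,\delta)+O(1)$. The term $n\delta^2/8$ in (10) absorbs any fixed multiple of $\ell(\sqrt n\,\delta)$ up to a constant. The coefficient is therefore at least $\frac12(\lambda_1+\lambda_3)$.

In the second case, note that $x_1$ and $x_2$ have the same law under $p_0$. Hence $\sum_{j>1}a_{1j}(b_{jm}-b_{1m})=O(\delta)=o(\eta)$. As $b_{1m}\to b^*_{1m}>0$, we can choose for each symbol $m$ a state $j>1$ with $a_{1j}b_{jm}\ge c\eta$, where $c>0$ is fixed. Then $a_{1j}\ge c\eta$ and $b_{jm}\ge c$. A state chosen $s\ge1$ times thus contributes at least $(s-1)h-O(1)$ to $W$. It follows that $W\ge(M-K+1)^+h-O(1)$, and the coefficient is at least $\min(\lambda_1,\lambda_4)$.

(End of proof of Theorem 2).

Finally we verify the minimality condition.

**Theorem 3.** If $T\ge2K_0+2$, then for Lebesgue almost every $\theta^*$, (A0) holds for all $K\ge K_0$. If $K_0=1$, it holds for every positive $\theta^*$ and every $T\ge3$.

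(Proof of Theorem 3).

The second claim holds because state 1 of any realization is active and has the true emission row.

For the first, assume that the $d_0$ free entries of $\theta^*$ are algebraically independent over $\mathbb Q$. This excludes only a null set. Put $A=(a^*_{ij})$ and $B_m=\mathrm{diag}(b^*_{1m},\dots,b^*_{K_0m})$. A prefix $x_1\dots x_t$ has probability $e_1^\top B_{x_1}AB_{x_2}\cdots AB_{x_t}\mathbf 1$.

Let $U$ have rows $e_1^\top(B_1A)^s$ and let $V$ have columns $(AB_1)^s\mathbf 1$, for $0\le s<K_0$. Their determinants are nonzero integer polynomials in the free entries. Indeed, $U$ is the identity when $A$ is the cyclic shift and $B_1$ is the identity, and $V$ is a Vandermonde matrix when $A$ is the identity. So $U$ and $V$ are invertible. The entries of

$$H_m=UB_mV,\qquad H'=UB_1AB_1V$$

are probabilities of prefixes of length at most $2K_0\le T-2$.

Any realization produces these prefixes using only its active states. The invertible matrix $H_m$ therefore also factors through the diagonal matrix of the probabilities $b_{im}$ of those states. So at least $K_0$ active states emit each symbol $m$, which proves (a) and (c).

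Let $\mathbb F\subset\mathbb C$ be the algebraic closure of the field generated by the entries of the active rows. Each row sums to one, so $\mathbb F$ has transcendence degree at most $LD-z_A-z_B$. It contains the entries of $H_m$, $H'$ and $H=\sum_mH_m=UV$.

The matrix $H_1H^{-1}=UB_1U^{-1}$ has distinct eigenvalues. The columns of $U$ are the components of $U\mathbf 1=He_1$ in its eigenspaces, so $U$ has entries in $\mathbb F$. The same then holds in turn for $V$, for each $B_m$ and for $A$. Hence $\mathbb F$ has transcendence degree at least $d_0$, which is (b).

(End of proof of Theorem 3).

## V. Discussion

First, we identify what is borrowed. The two configurations in Step 3 are those of [1]. Integrating out the parameter gives the usual collapsed variational bound [11], and the comparison with a complete-data model is close in spirit to [10]. The uniform form of Stirling's formula in Step 1 is used for mixtures in [8], and bounds that are linear in the logarithms of the counts go back to [6]. Theorem 3 adapts the classical rank argument [14] and spectral recovery of parameters [15].

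The simplification comes from (8). It replaces an unknown variational posterior by a Markov chain, for which $n_{ij}=O(n_j)$ is immediate when $i$ is active. Together with the second moment of $\hat p$, it also makes likelihood ratio theory unnecessary.

Second, (A0) cannot be dropped. The following counterexamples to (4) satisfy (A1)–(A4), and they rely only on the upper bounds (9) and (11).

- Let $K_0=K=2$, so that (4) gives $M$. If the two true emission rows are equal, one state suffices. At $\phi_0=1$ the coefficient is at most $(M+1)/2<M$.
- Let $K_0=K=2$, with different emission rows but equal transition rows. Two states are now necessary. However, the outputs are independent and $x_2,\dots,x_T$ have a common law, so there is a realization with $a_{12}=a_{22}=1$. For $\phi_0<\frac12$ the coefficient is at most $M-1+2\phi_0<M$. Minimality of the number of states alone is thus not enough.
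- Let $T=3$, $K_0=M=2$, $K=5$ and $\phi_0=2$, with any positive $\theta^*$. Share the transition $2\to2$ among state 2 and three copies of it, which can be entered only at time 3. Their transition rows cost nothing, and (9) gives $11$, whereas (4) gives $25/2$. So the sequences cannot be too short.

More generally, if $T\ge K+2$ then every visited state is active, and (11) applies to every realization. Suppose that (4) holds for all the hyperparameters in Theorem 1. Taking $\phi_0=\xi_0=\frac12$ in (11) forces (a). Letting $\phi_0,\xi_0\to0$ forces (b). Taking $\phi_0=\frac12$ and $\xi_0\to0$ forces $LD-z_B\ge K_0D$, the only consequence of (c) used in Theorem 1. The minimality used in that proof is therefore necessary as well as sufficient.

Third, the restriction on the hyperparameters in Theorem 1 cannot be dropped either. Take $K_0=M=2$, $K=3$, $\phi_0=2$ and $\xi_0=\frac14$. Formula (4) gives $9/2$. Splitting state 2 into two states that each emit one symbol gives $4$ in (11), for every positive $\theta^*$ and every $T\ge3$.

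The step that fails in [1] is its eq. (12), which gives every emission count the same order as its row sum. Positivity of the true parameter does not imply this. Similar effects of small hyperparameters are known for Bernoulli mixtures [12] and for latent Dirichlet allocation [13].

## VI. Conclusions

Stirling's formula, a Lipschitz estimate and a linear inequality determine the variational stochastic complexity of a discrete HMM up to a bounded term, provided that the true model is minimal. The coefficient is that of [1] when $\xi_0\ge\frac12$ or $\phi_0\le\frac12$, and Theorem 2 gives it otherwise. We have not treated the left-to-right variant also considered in [1].
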